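\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ce}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\Vr}{V_{\rm red}}
\newcommand{\Vf}{V_{\rm full}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\hyp}{\textup{($\mathcal A$1)}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{A square root law for importance sampling of jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much variance is guaranteed to be removed by the best deterministic change of the Brownian drift and of the jump intensity measure. The payoff is any nonnegative, nondecreasing and square integrable function of $I$ independent real Lévy processes observed at $J$ equally spaced dates. Nothing is assumed on the Lévy measures. Let $V$ be the relative second moment of crude Monte Carlo. When $I=J=1$, the optimal change brings it down to at most $V^{1/2+o(1)}$, and the exponent $1/2$ cannot be improved. When $d=IJ\ge2$, the exact worst case exponent of time independent changes is $1-(\sqrt d-\sqrt{d-1})^2$. For time dependent changes, it is $1-(1+o(1))/(2I\log J)$ as $J\to\infty$ with $I$ fixed. In contrast, rescaling the total jump intensity and applying an Esscher transform, even together, guarantee no exponent below $1$.
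\end{abstract}

\section{Introduction}

Importance sampling in a Lévy model usually consists in adding a deterministic drift to the Brownian motion and in modifying the intensity of the jumps. The increments remain independent, the likelihood ratio is explicit, and the variance is a convex function of the parameters. Much is known about the computation of the optimal parameters. This work is about the size of the optimal variance.

Let $X^1,\dots,X^I$ be independent real Lévy processes on $[0,J]$, which we call factors. The Lévy--Itô decomposition of $X^i$ involves a Brownian term $\sigma_iW^i$, with $\sigma_i\ge0$, and a Poisson random measure $N^i$ with intensity $dt\,\nu_i(dx)$. We set $d=IJ$ and wish to compute
\[
\ce=\E[F],\qquad F=f\big((X^i_k)_{1\le i\le I,\,1\le k\le J}\big).
\]
Our only assumption is the following one.
\begin{description}
\item[\hyp] The Borel function $f:\R^d\to[0,\infty)$ is nondecreasing in each argument, and $0<\E[F^2]<\infty$.
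\end{description}

\begin{lemma}\label{lem:chg}
Let $a_i\in L^2([0,J])$ and $h_i:[0,J]\times\R\to(0,\infty)$ be deterministic, with $\iint(\sqrt{h_i}-1)^2dt\,d\nu_i<\infty$. Then
\[
Z=\prod_{i=1}^I e^{\int a_idW^i-\frac12\int a_i^2dt}\,
\lim_{c\downarrow0}\exp\Big(\iint_{|x|>c}\log h_i\,dN^i-\iint_{|x|>c}(h_i-1)\,dt\,d\nu_i\Big)
\]
exists a.s., is positive and has mean one. Under $\Q=Z\cdot\P$, the $W^i$ and $N^i$ remain independent, $W^i$ has drift $a_i$, and $N^i$ is Poisson with intensity $h_i\,dt\,d\nu_i$.
\end{lemma}

This is Girsanov's theorem for processes with independent increments, see \citet[Section~33]{sato} and \citet[Chapters~III and~IV]{js}. Under $\Q$, the estimator $F/Z$ has mean $\ce$ and second moment $v(a,h)=\E[F^2/Z]$. We borrow the terms of \citet{bll}: the \emph{full} approach allows every pair $(a,h)$, and the \emph{reduced} approach only allows pairs which do not depend on time. The sample sizes needed for a given relative mean square error are governed by
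\[
V=\frac{\E[F^2]}{\ce^2},\qquad
\Vr=\inf_{\rm reduced}\frac{v(a,h)}{\ce^2},\qquad
\Vf=\inf_{\rm full}\frac{v(a,h)}{\ce^2}.
\]
Clearly $1\le\Vf\le\Vr\le V$. Does the optimization always gain a power of $V$, whatever the jumps? If so, which power? How much is lost by using the reduced approach?

The numerical search for optimal parameters was developed by \citet{arouna} and \citet{jl} for Gaussian vectors, and by \citet{kawai} and \citet{lp} for Esscher transforms. \citet{bll} optimized a drift and Poisson intensities jointly, proved a central limit theorem with the optimal variance, and compared the two approaches numerically. These convergence results do not say how small the optimal variance is.

Known efficiency results rely on assumptions on the tails. With exponential moments, \citet{ghs} and \citet{gt} obtain asymptotically optimal tilts for log-concave payoffs. We owe to these papers, and to \citet{dw}, the view of the second moment as the value of a game. A single tilt can fail when an event may occur in several ways \citep{gw}, or when several thresholds are treated at once \citep{gj}. With heavy tails, i.i.d.\ changes of measure can be inefficient \citep{bjz}. Efficiency is then recovered by leaving the class of Lemma~\ref{lem:chg}, through mixtures or decompositions of the event: see \citet{sb} for light tails, and \citet{mjb}, \citet{cbrz} and \citet{wr} for regularly varying tails. We know of no earlier guarantee for that class which holds for all Lévy measures.

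We answer the three questions in the worst case under \hyp. Define
\[
\gamma_1=\tfrac12,\qquad \gamma_d=\big(\sqrt d-\sqrt{d-1}\big)^2\quad\text{for }d\ge2 .
\]
We prove that $\Vr\le V^{1-\gamma_d+o(1)}$ as $V\to\infty$ with $d$ fixed, uniformly in the model and the payoff, and that $\gamma_d$ is optimal. In particular, a tail probability $\ce$ of \emph{any} infinitely divisible law on $\R$ can be estimated to a fixed relative accuracy from $\ce^{-1/2-o(1)}$ samples of another Lévy process, whereas crude Monte Carlo needs about $\ce^{-1}$. For fixed $I$ and large $J$, the gain $\gamma_d\sim1/(4IJ)$ of the reduced approach becomes $(1+o(1))/(2I\log J)$ in the full approach.

In Section~\ref{sec:bound}, we bound the optimal variance by the value of a convex game. In Section~\ref{sec:approaches}, we estimate this value for both approaches and construct matching examples. Section~\ref{sec:apps} discusses option pricing and the usual parametric families.

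\paragraph{Notations.}
\begin{itemize}
\item A \emph{cell} $p=(i,k)$ refers to the factor $i$ on the period $(k-1,k]$.
\item $C$ denotes a positive constant depending only on $d$, which may change from line to line.
\item $\pi$ and $\av{\cdot}$ denote probability and expectation for auxiliary random variables, unrelated to $X$.
\item $\tau(x)=x\ind{|x|\le1}$ and $\varphi(w)=w\log w-w+1$.
\item $G(s)=(1-\sqrt{1-s})^2$ for $s\in[0,1]$. This function is convex and increasing, and
\begin{equation}\label{eq:G}
s+G(s)=2-2\sqrt{1-s},\qquad \frac{s^2}4\le G(s)\le\frac{s^2}{(2-s)^2}\le\frac{s^2+3s^3}{4}.
\end{equation}
\end{itemize}

\section{Bounding the optimal variance}\label{sec:bound}

Throughout this section, $L$ is a real number larger than a constant depending on $d$. It will be $\log V$ in the sequel. We set $\ell=\sqrt{L\log L}$ and $\varepsilon=e^{-\ell}$. We use the elementary inequalities
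\begin{equation}\label{eq:phi}
\begin{gathered}
\varphi(w)\le(w-1)^2,\qquad \varphi(w)\le(w-1)\log w,\qquad z^2e^z\le(2+z_+)\varphi(e^z),\\
\varphi(e^z)\ge e^z\ \text{ if }z\ge2,\qquad \varphi(e^z)\ge\tfrac12\ \text{ if }z\le-2 .
\end{gathered}
\end{equation}
The first two amount to $\log w\le w-1$. The third follows from $\varphi(e^z)=\int_0^zte^tdt$ when $z\le0$, and amounts to $(z-2)e^z+z+2\ge0$ when $z\ge0$.

\subsection{Properties of the tails}

We fix a cell and drop its index. Let $u=\inf\{x>0:\nu((x,\infty))\le\varepsilon\}$. Then $\nu((u,\infty))\le\varepsilon$, and $\nu([u,\infty))\ge\varepsilon$ if $u>0$. Jumps larger than $u$ are called \emph{rare}. The increment over the cell is $S+B$, where $B$ is the sum of the rare jumps and $S$ is independent of $B$.

Split the rare jumps into two groups by tossing fair coins. Let $\tilde S$ be $S$ plus $u$ times the number of jumps in the first group, and let $B'$ be the sum of the jumps in the second group. Then
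\begin{equation}\label{eq:split}
S\le\tilde S,\qquad \tilde S+B'\le S+B,\qquad \tilde S\text{ and }B'\text{ are independent}.
\end{equation}
The Lévy measure $\mu$ of $\tilde S$ is carried by $(-\infty,u]$, and $\mu(\{u\})\ge\varepsilon/2$ if $u>0$. The function
\[
\Lambda(\theta)=\log\E[e^{\theta\tilde S}]=b\theta+\frac{\sigma^2\theta^2}2+\int(e^{\theta x}-1-\theta\tau(x))\,\mu(dx)
\]
is convex and continuous on $[0,\infty)$, and smooth on $(0,\infty)$. The entropy of the Esscher transform of $\tilde S$ is
\[
H(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\frac{\sigma^2\theta^2}2+\int\varphi(e^{\theta x})\,\mu(dx).
\]
It increases continuously from $0$ to $H(\infty)\le\infty$. If $H(\infty)<\infty$, then $\sigma=0$ and $\mu$ is a measure on $(-\infty,0)$ with mass $H(\infty)$. In that case $\tilde S$ takes its largest possible value with probability $e^{-H(\infty)}$.

The \emph{levels} are $0$ and the positive integers $n<H(\infty)$. For a level $n\ge1$, define $\theta(n)$ by $H(\theta(n))=n$, and set $y(n)=\Lambda'(\theta(n))$. Set also $\theta(0)=0$ and $y(0)=-\infty$, with the convention $0\cdot(-\infty)=0$. Then $\theta$ and $y$ are increasing, and
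\begin{equation}\label{eq:level}
\theta(n)y(n)-\Lambda(\theta(n))=n .
\end{equation}
If $\P(\tilde S\ge s)>0$, the \emph{level of $s$} is the largest level $n$ such that $y(n)\le s$. It exists because $\P(\tilde S\ge y(n))\le e^{-n}$ by Chernoff's bound.

The next lemma shows that this bound is nearly sharp, uniformly in $\nu$. It is in the spirit of \citet{jp} and \citet{hk}.

\begin{lemma}\label{lem:tail}
If $s$ has level $n$, then $\P(\tilde S\ge s)\ge\exp\big(-n-300(\ell+\log(1+n))\big)$.
\end{lemma}

The proof uses the following Berry--Esseen inequality. Let $T$ be a centered infinitely divisible variable with variance $v_2>0$, whose Lévy measure has third absolute moment $v_3$. Then the distribution function of $T/\sqrt{v_2}$ differs from the standard normal one by at most $v_3/v_2^{3/2}$. See \citet{michel} for compound Poisson laws. The general case follows by a weak limit: remove the jumps smaller than $1/j$, replace the Gaussian part by jumps $\pm1/j$ with the same variance, and let $j\to\infty$.

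\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $D=100(\ell+\log(1+n))$ and $H_0=n+1+D$. If $H(\infty)\le H_0$, the largest value of $\tilde S$ has probability at least $e^{-H_0}$, which gives the result.

Otherwise, choose $\theta$ with $H(\theta)=H_0$ and put $T=\theta(\tilde S-\Lambda'(\theta))$. Since $H'(t)=t\Lambda''(t)$,
\[
D=H(\theta)-H(\theta(n+1))\le\theta\big(\Lambda'(\theta)-y(n+1)\big).
\]
Hence $T\ge-D$ implies $\tilde S\ge y(n+1)>s$. With the Esscher measure $\P_\theta=e^{T+H_0}\cdot\P$, we get
\[
\P(\tilde S\ge s)\ge e^{-H_0-D}\,\P_\theta(|T|\le D).
\]

Let $m=2\log(22H_0/\varepsilon)$. Then $m\ge6$ and
\[
5m\le31+10\ell+10\log(1+n)+10\log(1+D)\le D .
\]
If $\theta u>2$, the atom of $\mu$ at $u$ and \eqref{eq:phi} give $\varepsilon e^{\theta u}/2\le H_0$. So $\theta u\le m$ in all cases. Also $\mu(\theta x<-m)\le2H_0$, by \eqref{eq:phi}. Under $\P_\theta$, the variable $T$ is centered and infinitely divisible, with
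\begin{align*}
v_2&=\sigma^2\theta^2+\int(\theta x)^2e^{\theta x}d\mu\le(2+m)H_0\le e^{2m},\\
v_3&=\int|\theta x|^3e^{\theta x}d\mu\le mv_2+2H_0m^3e^{-m}\le mv_2+1,
\end{align*}
where we used $m^3e^{-m/2}\le11$.

If $v_2\le D^2/2$, then $\P_\theta(|T|\le D)\ge1/2$ by Chebyshev's inequality. Otherwise, as the standard normal law gives mass at least $t/2$ to $[-t,t]$ for $t\le\sqrt2$,
\[
\P_\theta(|T|\le D)\ge\frac{D}{2\sqrt{v_2}}-\frac{2v_3}{v_2^{3/2}}\ge\frac{D/2-2m-2}{\sqrt{v_2}}\ge e^{-m}.
\]
In both cases, $\P(\tilde S\ge s)\ge e^{-H_0-D-m}\ge e^{-n-3D}$.
\end{proof}

\subsection{Properties of the likelihood ratio}

A \emph{parameter} for the cell is a pair made of $a\in\R$ and $h:(-\infty,u]\to(0,\infty)$ such that
\[
\chi(a,h)=a^2+\int\frac{(h-1)^2}{h}\,d\mu<\infty .
\]
Since $(\sqrt h-1)^2\le(h-1)^2/h$, it defines a change of measure for the Brownian motion and the non rare jumps of the cell. We denote its density by $Z^S$. For $r\ge0$, let
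\begin{align}
K(a,h,r)&=2\Lambda(r/2)+\Big(a-\frac{\sigma r}2\Big)^2+\int\frac{(h-e^{rx/2})^2}{h}\,d\mu\label{eq:K1}\\
&=br+\frac{\sigma^2r^2}2-a\sigma r+a^2+\int\Big(\frac{e^{rx}}h+h-2-r\tau\Big)d\mu .\label{eq:K2}
\end{align}
This quantity is finite, because $e^{rx/2}-1$ is bounded and belongs to $L^2(\mu)$, while $1/h\le2+(h-1)^2/h$. Note that $K(a,h,0)=\chi(a,h)$.

\begin{lemma}\label{lem:K}
For every parameter and every $r\ge0$, we have $\E[e^{rS}/Z^S]\le e^{K(a,h,r)}$.
\end{lemma}

\begin{proof}
Remove the compensated jumps with $|x|\le c$ from $S$ and $Z^S$, apply the exponential formula for Poisson measures, and let $c\downarrow0$ using Fatou's lemma. This gives the bound with the characteristics of $S$ instead of those of $\tilde S$ in \eqref{eq:K2}. If $u=0$, they coincide. If $u>0$, passing from $S$ to $\tilde S$ adds the term $\frac12\nu((u,\infty))\,(e^{ru}/h(u)+h(u)-2)$, which is nonnegative.
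\end{proof}

\subsection{Reducing the problem to a convex game}

A \emph{scenario} is a family of levels $n=(n_p)_p$, one for each cell, and $|n|=\sum_pn_p$. To each scenario we attach a compact convex set $\cR(n)\subset[0,\infty)^d$. There are two settings.
\begin{description}
\item[Reduced setting.] All scenarios are allowed, and $\cR(n)=\prod_p[0,2\theta_p(n_p)]$. The parameters $(a_{ik},h_{ik})$ must not depend on $k$.
\item[Full setting.] Only scenarios with $n_{i1}\ge\dots\ge n_{iJ}$ for all $i$ are allowed, and $\cR(n)=\{(c\,\theta_p(n_p))_p:1\le c\le2\}$. The parameters are unconstrained.
\end{description}
With $q=601d+1$, we define
\[
\Phi_n(a,h,r)=\min(|n|,L)+q\log(1+|n|)+\sum_p\big(K_p(a_p,h_p,r_p)-r_py_p(n_p)+n_p\big).
\]

\begin{prop}\label{prop:game}
Fix one of the two settings and $M\ge0$. Assume that, for every random scenario $n$ taking finitely many values and such that $\pi(n=0)>0$, there are deterministic parameters $(a,h)$ and a random vector $r\in\cR(n)$ with
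\[
\av{\Phi_n(a,h,r)}\le M .
\]
Then the corresponding approach contains a change of measure such that $v\le e^{M+C\ell}\ce^2$ for all payoffs satisfying \hyp{} and $V\le e^L$.
\end{prop}

\begin{proof}
\emph{Step 1: one choice of parameters for all scenarios.} We show that there are parameters $(a,h)$ and vectors $r(n)\in\cR(n)$ such that
\begin{equation}\label{eq:all}
\Phi_n(a,h,r(n))\le M+1\quad\text{for every scenario }n .
\end{equation}
Write $h=g^2$. By \eqref{eq:K2}, $K$ is jointly convex in $(a,g,r)$, since $e^{rx}/h=\exp(rx-2\log g)$.

Consider a finite set of scenarios containing $0$. The corresponding $\Phi_n$ are finite convex functions of $(a,g,(r(n))_n)$, and they are bounded below by \eqref{eq:K1}. If $(\pi_n)$ is a probability vector with positive entries, the assumption and Jensen's inequality, conditionally on $n$, give $\inf\sum_n\pi_n\Phi_n\le M$. As the $\Phi_n$ are bounded below, this extends to all probability vectors. Now, if finitely many real convex functions on a convex set are nowhere simultaneously negative, one of their convex combinations is nonnegative everywhere \citep{fgh}. Applied to $\Phi_n-M-1$, this shows that any finite number of the constraints \eqref{eq:all} can be met.

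View $(a,g-1)$ as an element of the Hilbert space $\prod_p(\R\times L^2(\mu_p))$. Extend $K$ to all $g\ge0$ by \eqref{eq:K1}, the integrand being infinite where $g=0$. By Fatou's lemma, each constraint defines a closed convex set, hence a weakly closed set. The constraint for $n=0$ reads $\sum_p\chi(a_p,h_p)\le M+1$. It bounds the Hilbert norm and forces $g>0$ almost everywhere. Closed balls are weakly compact and $\prod_n\cR(n)$ is compact, so all the constraints can be met together.

\emph{Step 2: a bound on the payoff.} We may assume that $\ce=1$. In the reduced setting, let $\hat S_p=S_p$. In the full setting, let $\hat S_{i1}\ge\dots\ge\hat S_{iJ}$ be the slopes of the least concave majorant of $k\mapsto S_{i1}+\dots+S_{ik}$, $0\le k\le J$. The partial sums of $\hat S_{i\cdot}$ dominate those of $S_{i\cdot}$. Moreover, the dates split into blocks on which $\hat S_{i\cdot}$ is constant and equal to the mean of $S_{i\cdot}$.

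Almost surely each $S_p$ has a level, and so does $\hat S_{ik}\le\max_{k'}S_{ik'}$. Let $\hat n$ be the scenario formed by the levels of the $\hat S_p$. In the full setting, the elements of $\cR(\hat n)$ are constant on the blocks. Thus, in both settings,
\begin{equation}\label{eq:chernoff}
\sum_pr_p(n)S_p=\sum_pr_p(n)\hat S_p\ge\sum_pr_p(n)y_p(n_p)\quad\text{on }\{\hat n=n\}.
\end{equation}

Let $\bar\nu(x)=\nu([x,\infty))$. If $x_1,\dots,x_j>u$, then, by asking $B'$ to consist of exactly $j$ jumps,
\[
\P(B'\ge x_1+\dots+x_j)\ge\frac{e^{-1}}{2^jj!}\,\bar\nu(x_1)\cdots\bar\nu(x_j).
\]
Let $\hat\jmath$ be the total number of rare jumps in all cells. Let $A$ be the sum of $-\log\bar\nu_i(x)$ over these jumps, and put $Y=2^{\hat\jmath}\,\hat\jmath!\,e^A\ge1$. Let $P$ be the conditional probability, given $X$, that an independent copy of $X$ is at least $X$ for all factors and dates. By \eqref{eq:split} and Lemma~\ref{lem:tail},
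\[
1/P\le e^{C\ell}(1+|\hat n|)^{300d}e^{|\hat n|}\,Y .
\]
Since $f$ is nonnegative and nondecreasing, $FP\le1$ and $F^2P\le e^L$. Therefore $F^2\le P^{-1}\min(P^{-1},e^L)$, and
\begin{equation}\label{eq:F}
F^2\le e^{C\ell}\,(1+|\hat n|)^{600d}e^{|\hat n|+\min(|\hat n|,L)}\;Y\min(Y,e^L).
\end{equation}

\emph{Step 3: the rare jumps.} We use the hazard rate twisting of \citet{jsh}. Let $\delta=1/\ell$ and set $h=\bar\nu^{\,\delta-1}$ on $(u,\infty)$. Since $\nu(x>u:\bar\nu(x)\le t)\le\min(t,\varepsilon)$,
\[
\int_{(u,\infty)}\bar\nu^{-c}\,d\nu\le\frac{\varepsilon^{1-c}}{1-c},\qquad\text{hence}\qquad
\E\big[\ind{\hat\jmath=j}e^{cA}\big]\le\frac1{j!}\Big(\frac{d\,\varepsilon^{1-c}}{1-c}\Big)^j,
\]
for $0<c<1$. In particular, the density $Z^B$ of this change, over all cells, satisfies $1/Z^B\le e^{d\ell-(1-\delta)A}$.

Let $j_0=2L/\ell$. On $\{\hat\jmath=j\}$ with $j\le j_0$, we use $\min(Y,e^L)\le2^jj!\,e^{(1-2\delta)A+2\delta L}$ and $c=1-\delta$. When $j>j_0$, we use $\min(Y,e^L)\le e^L$ and $c=\delta$. This yields
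\[
e^{-d\ell}\,\E\Big[\frac{Y\min(Y,e^L)}{Z^B}\Big]\le e^{2\delta L}\sum_{j\le j_0}(4d\ell)^jj!+e^L\sum_{j>j_0}\big(4de^{1-\ell}\big)^j .
\]
The first term is at most $e^{2L/\ell}(j_0+1)(8dL)^{j_0}\le e^{C\ell}$. The second is at most $2$, because $4de^{1-\ell}\le e^{-\ell/2}\le1/2$ for large $L$.

\emph{Step 4: conclusion.} By \eqref{eq:chernoff}, Lemma~\ref{lem:K} and the independence of the cells,
\[
\E\Big[\frac{\ind{\hat n=n}}{\prod_pZ_p^S}\Big]\le\exp\sum_p\big(K_p(a_p,h_p,r_p(n))-r_p(n)y_p(n_p)\big).
\]
The rare jumps are independent of $(\hat n,(Z^S_p)_p)$. With $Z=Z^B\prod_pZ^S_p$, we deduce from \eqref{eq:F} and Step~3 that
\[
\E[F^2/Z]\le e^{C\ell}\sum_n(1+|n|)^{-d-1}e^{\Phi_n(a,h,r(n))}.
\]
The series $\sum_n(1+|n|)^{-d-1}$ converges, and \eqref{eq:all} ends the proof.
\end{proof}

\section{Efficiency of the importance sampling approaches}\label{sec:approaches}

Since $\Vf\le\Vr\le V$, it is enough to prove the upper bounds below when $L=\log V$ is large.

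\subsection{Reduced importance sampling}

\begin{thm}\label{thm:red}
Under Assumption~\hyp, with $L=\max(\log V,3)$,
\[
\Vr\le V^{1-\gamma_d}\exp\big(C\sqrt{L\log L}\big),
\]
where $C$ depends only on $d$.
\end{thm}

The main idea is to write the random level as the maximum of two independent copies of another level, and to average the corresponding Esscher characteristics.

\begin{proof}
Let $n$ be a random scenario as in Proposition~\ref{prop:game}. Fix a factor $i$, let $k^*$ be an independent uniform date, and put $s_i(z)=\pi(n_{ik^*}>z)$. Let $m$ and $m'$ be independent with distribution function $\sqrt{1-s_i}$. Then $m\vee m'$ has the law of $n_{ik^*}$. Write $\theta=\theta_i(m)$ and $\theta'=\theta_i(m')$, and choose, for all the periods,
\[
a_i=\sigma_i\av{\theta},\qquad h_i(x)=\av{e^{\theta x}}.
\]
This is a parameter, since $h_i\ge\pi(m=0)>0$ and $h_i-1\in L^2(\mu_i)$. Given $n$, draw each $r_{ik}$ from the conditional law of $\theta+\theta'$ given $m\vee m'=n_{ik}$. Then $r\in\cR(n)$, and $(n_{ik^*},r_{ik^*})$ has the law of $(m\vee m',\theta+\theta')$.

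By independence, $\av{e^{(\theta+\theta')x}}=h_i(x)^2$. Substituting in \eqref{eq:K2} gives the identity
\[
\av{K_i(a_i,h_i,\theta+\theta')}=2b_i\av{\theta}+\sigma_i^2\av{\theta^2}+2\int\big(h_i-1-\av{\theta}\tau\big)d\mu_i=2\av{\Lambda_i(\theta)}.
\]
As $y_i$ is increasing, $(\theta+\theta')\,y_i(m\vee m')\ge\theta y_i(m)+\theta'y_i(m')$. By \eqref{eq:level} and \eqref{eq:G},
\[
\sum_{k=1}^J\av{K_i(a_i,h_i,r_{ik})-r_{ik}y_i(n_{ik})}\le-2J\av{m}=-J\int_0^\infty\big(s_i+G(s_i)\big)dz .
\]
Moreover $\sum_k\av{n_{ik}}=J\int_0^\infty s_i\,dz$. Let $\bar s=\frac1I\sum_is_i$. By the convexity of $G$,
\begin{equation}\label{eq:red}
\av{\Phi_n}\le\av{\min(|n|,L)}+q\av{\log(1+|n|)}-d\int_0^\infty G(\bar s)\,dz .
\end{equation}

We split the integral at $L$. Let $s=\frac1L\int_0^L\bar s\,dz$. Since $\sum_p\av{\min(n_p,L)}=Ld\,s$, Jensen's inequality gives
\[
\av{\min(|n|,L)}-d\int_0^LG(\bar s)\,dz\le L\big(\min(1,sd)-d\,G(s)\big).
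\]
The function $s-G(s)=2\sqrt{1-s}\,(1-\sqrt{1-s})$ increases on $[0,3/4]$, and reaches its maximum $1/2$ at $3/4$. So the right hand side is largest at $s=3/4$ if $d=1$, and at $s=1/d$ if $d\ge2$. In both cases its maximum is $(1-\gamma_d)L$.

Next, $\log(1+|n|)\le\sum_p\log(1+n_p)$ and $G(\bar s)\ge\bar s^2/4$. The remaining terms of \eqref{eq:red} are therefore at most
\[
qd\log(1+L)+d\int_L^\infty\Big(\frac{q\bar s}z-\frac{\bar s^2}4\Big)dz\le qd\log(1+L)+\frac{dq^2}L .
\]
Proposition~\ref{prop:game} applies with $M=(1-\gamma_d)L+C\log L$.
\end{proof}

\subsection{Full importance sampling}

\begin{thm}\label{thm:full}
Let $I\ge1$ and $0<c<1$. For every $J$ large enough, there is a constant $C'=C'(I,J,c)$ such that, under Assumption~\hyp,
\[
\Vf\le C'\,V^{\,1-c/(2I\log J)}.
\]
\end{thm}

The improvement comes from the monotonicity of the scenarios, which forces two independent ones to overlap. The vector $r$ of the previous proof need not belong to $\cR(n)$ in the full setting, so we use another construction.

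\begin{proof}
Fix $\kappa\ge256$, and let $\lambda=\log J$ and $\alpha=1/(2I\lambda)$. We take $J$ large in terms of $(I,\kappa)$, and then $L$ large in terms of $(I,J,\kappa)$. The symbol $o(\cdot)$ refers to $J\to\infty$. It is uniform in $L$, in the model and in the law of the scenario.

Let $n$ be a random scenario of the full setting, as in Proposition~\ref{prop:game}. Define the random variables
\[
\varrho=\max(1,|n|/L),\qquad \eta=\lambda^{-3/4}\varrho^{-2/3},\qquad \bar w=(\lambda\varrho)^{12},\qquad r_p=(1+\eta)\theta_p(n_p).
\]
Uniformly in $\varrho$, we have $\eta\log\bar w=o(1)$. The monotonicity of the scenario gives
\begin{equation}\label{eq:young}
k\,n_{ik}\le|n|\le\varrho L .
\end{equation}
In a given cell $p=(i,k)$, write $\theta=\theta_p(n_p)$ and $w=e^{\theta x}$, and choose
\[
a_p=\sigma\av{r_p}/2,\qquad h_p=\av{w^{1+\eta}}^{1/2}.
\]
This is a parameter, since $h_p^2\ge\pi(n=0)$ and $h_p^2-1\in L^2(\mu)$. Using \eqref{eq:K2} and the expressions of $\Lambda'$ and $H$, we find
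\begin{equation}\label{eq:Dp}
D_p:=\av{K_p-r_py_p(n_p)+n_p}=\frac{\sigma^2}2\av{\eta^2\theta^2}-\frac{\sigma^2}4\av{r_p}^2+\int\Psi(w)\,d\mu,
\end{equation}
where $\Psi(w)=2\av{w^{1+\eta}}^{1/2}-1-\av{w}-\av{\eta\,w\log w}$.

\emph{Step 1: truncation.} Let $\tilde w=\min(w,\bar w)$. Since $\eta\le1/2$ and $w\log w-\tilde w\log\tilde w\ge\varphi(w)-\varphi(\tilde w)\ge0$,
\begin{equation}\label{eq:cap}
\Psi(w)\le\Psi(\tilde w)-\av{\eta(\varphi(w)-\varphi(\tilde w))}+2\av{w^{3/2}\ind{w>\bar w}}^{1/2}.
\end{equation}
For $j\ge0$, let $\theta_j$ be the largest value of $\theta$ on $\{2^j\le\varrho<2^{j+1}\}$, or $0$ if this event is empty. Then $H(\theta_j)\le2^{j+1}L/k$ by \eqref{eq:young}. By \eqref{eq:phi},
\[
\av{w^{3/2}\ind{w>\bar w}}^{1/2}\le\sum_je^{3\theta_jx/4}\ind{e^{\theta_jx}>(\lambda2^j)^{12}}\le\sum_j(\lambda2^j)^{-3}\varphi(e^{\theta_jx}).
\]
The integral of the right hand side is at most $3L/(\lambda^3k)$. Summed over the cells, the last term of \eqref{eq:cap} thus contributes $o(\alpha L)$.

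\emph{Step 2: linearization.} Let $\zeta=\av{\tilde w}$ and $\Delta=\av{\tilde w^{1+\eta}-\tilde w}$. Both $\Delta$ and $\zeta-1$ are nonnegative for $x>0$ and nonpositive for $x<0$. Hence
\[
2\sqrt{\zeta+\Delta}\le2\sqrt\zeta+\Delta/\sqrt\zeta\le2\sqrt\zeta+\Delta .
\]
We apply $e^t-1-t\le t^2$ to $t=\eta\log\tilde w\le1$, and then \eqref{eq:phi}, to get
\[
\Psi(\tilde w)\le-(\sqrt\zeta-1)^2+\av{\eta^2(2+\log\bar w)\varphi(w)}.
\]
Integrated and summed over the cells, the last term and the first term of \eqref{eq:Dp} together contribute at most
\[
\av{\eta^2(2+\log\bar w)|n|}\le L\lambda^{-3/2}\sup_{\varrho\ge1}\varrho^{-1/3}\big(2+12\log(\lambda\varrho)\big)=o(\alpha L).
\]

Let $E_p=\{x:\zeta\le1+1/\kappa\}$. On $E_p$, we have $(\sqrt\zeta-1)^2\ge(\zeta-1)^2/(4+4/\kappa)$. Outside $E_p$ we have $x>0$ and, for some $c'>0$ depending only on $\kappa$,
\[
(\sqrt\zeta-1)^2\ge c'(\zeta-1)\ge c'\av{\varphi(\tilde w)/\log\bar w}\ge\av{\eta\varphi(\tilde w)}.
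\]
Define $m_p=\sigma^2\theta^2/2+\int_{E_p}\varphi(\tilde w)\,d\mu\le n_p$ and $O_p=\sigma^2\av{\theta}^2+\int_{E_p}(\zeta-1)^2d\mu$. As $r_p\ge\theta$, we have proved that
\begin{equation}\label{eq:overlap}
\sum_pD_p\le-\sum_p\Big(\frac{O_p}{4+4/\kappa}+\av{\eta(n_p-m_p)}\Big)+o(\alpha L).
\end{equation}

\emph{Step 3: the overlap of two scenarios.} Let $\beta=1$ if $\varrho\le\kappa$, and $\beta=\varrho^{-1/12}$ otherwise. For large $J$, we have $\beta\log\bar w\le\lambda^{12}-1$. Let primes refer to an independent copy of $n$. We claim that
\[
(\tilde w-1)(\tilde w'-1)\ge\beta\varphi(\tilde w)\quad\text{whenever }\theta\le\theta'.
\]
For $x<0$, the left hand side is at least $(\tilde w-1)^2$. For $x>0$, we have $\tilde w'-1\ge\min(\tilde w,\lambda^{12})-1\ge\beta\log\tilde w$. In both cases the claim follows from \eqref{eq:phi}. By symmetry,
\[
O_p=\av{\sigma^2\theta\theta'+\int_{E_p}(\tilde w-1)(\tilde w'-1)\,d\mu}\ge\av{\min(\beta m_p,\beta'm_p')}=\int_0^\infty\pi(\beta m_p>z)^2dz .
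\]

Let $\omega_1,\dots,\omega_J$ be nonnegative, nonincreasing and square integrable functions on $(0,\infty)$. We have $s^2/(4+4/\kappa)\ge\omega_ks-(1+1/\kappa)\omega_k^2$ for all $s$, and $\int_0^{\beta m_p}\omega_k\ge\beta\int_0^{m_p}\omega_k$. So \eqref{eq:overlap} yields
\begin{equation}\label{eq:dual}
\sum_pD_p\le-\av{\Sigma}+\Big(1+\frac1\kappa\Big)I\sum_{k=1}^J\int_0^\infty\omega_k^2\,dz+o(\alpha L),
\qquad \Sigma=\beta\sum_{i,k}\int_0^{n_{ik}}\min(\omega_k,\eta)\,dz .
\end{equation}

\emph{Step 4: choice of the weights.} Let $\Omega(t)=\min(\kappa,\log_+(1/t))$, with $\Omega(0)=\kappa$, and
\[
\omega_k(z)=\alpha\max\Big\{\Omega\big((k-1)z/L\big)\ind{z\le L},\ \max(\kappa,kz/L)^{-2/3}\Big\}.
\]
Since $\int_0^\infty\Omega^2\le2$ and $\int_0^\infty\max(\kappa,t)^{-4/3}dt=4\kappa^{-1/3}$,
\begin{equation}\label{eq:cost}
I\sum_k\int_0^\infty\omega_k^2\,dz\le I\alpha^2L\big(\kappa^2+(1+\lambda)(2+4\kappa^{-1/3})\big)=\alpha L\big(1+2\kappa^{-1/3}+o(1)\big).
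\end{equation}
Let $c_\kappa=\int_0^1\!\int_0^1\Omega(tt')\,dt\,dt'$, which increases to $2$ as $\kappa\to\infty$. We now bound $\Sigma$ from below.

Suppose first that $\varrho\le\kappa$. Then $\beta=1$ and $\omega_k\le\alpha\kappa\le\eta$, so $\Sigma=\sum_{i,k}\int_0^{n_{ik}}\omega_k\,dz$. We claim that this sum is at least $\alpha c_\kappa\min(|n|,L)$. After multiplying all the $n_p$ by a common real factor, we may assume that $|n|\le L$. Order the cells lexicographically, and let $A_p$ be the sum of the $n_{p'}$ over $p'<p$. Then $(k-1)n_p\le A_p$, so that
\[
\int_0^{n_p}\Omega\big((k-1)z/L\big)dz\ge n_p\int_0^1\Omega(A_pt/L)\,dt\ge\int_{A_p}^{A_p+n_p}\!\!\int_0^1\Omega(zt/L)\,dt\,dz .
\]
The sum over $p$ of the right hand side is $\int_0^{|n|}\int_0^1\Omega(zt/L)\,dt\,dz\ge c_\kappa|n|$, which proves the claim.

Suppose now that $\varrho>\kappa$. By \eqref{eq:young}, $\min(\omega_k,\eta)\ge\alpha\varrho^{-2/3}$ on $(0,n_{ik}]$. Hence, when $\alpha L\ge8q$,
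\[
\Sigma\ge\alpha L\varrho^{1/4}\ge\alpha L\big(2+\tfrac18\log\varrho\big)\ge\alpha c_\kappa L+q\log\varrho .
\]

In both cases,
\[
\min(|n|,L)+q\log(1+|n|)-\Sigma\le(1-\alpha c_\kappa)L+q\log(1+\kappa L).
\]
Together with \eqref{eq:dual} and \eqref{eq:cost}, this gives
\[
\av{\Phi_n}\le L-\alpha L\Big(c_\kappa-(1+1/\kappa)(1+2\kappa^{-1/3})-o(1)\Big)+q\log(1+\kappa L).
\]
The large bracket exceeds $(1+c)/2$ if we choose $\kappa$, and then $J$, large enough. Since $\ell/L\to0$ as $L\to\infty$, Proposition~\ref{prop:game} yields the theorem.
\end{proof}

\subsection{Optimality of the exponents}

Let $\lambda_J=\sum_{k=1}^J1/k$.

\begin{thm}\label{thm:low}
Fix $I$ and $J$. Each of the following bounds holds along a family of compound Poisson models with finitely many jump sizes, and of indicator payoffs satisfying \hyp, for which $V\to\infty$.
\begin{enumerate}
\item[(i)] $\Vr\ge V^{1-\gamma_d}/C$. If $J=1$, the same bound holds for $\Vf$.
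\item[(ii)] $\Vf\ge V^{1-\gamma}/C$, where $\gamma=\dfrac1{2I\lambda_J}+\dfrac5{(I\lambda_J)^2}$.
\end{enumerate}
\end{thm}

In these models, a Brownian drift only multiplies $v$ by a factor at least one, so we ignore it. The examples rest on the following computation.

\begin{lemma}\label{lem:void}
Let $N$ be a Poisson measure on a space $E$ with finite intensity $\mathfrak m$, and let $D\ge6\mathfrak m(E)$ be a positive integer. Let $Z$ be the density which turns $\mathfrak m$ into $h\mathfrak m$, where $h$ is positive and integrable. For measurable $R\subset E$, set $U(R)=\int(h-2+\mathbf 1_{E\setminus R}/h)\,d\mathfrak m$. Then
\[
\E\big[\ind{N(R)=0,\ N(E)<D}/Z\big]\ge\tfrac12\exp\min\big(U(R),\mathfrak m(E)\big).
\]
If $R$ is random with finitely many values and $s(\xi)=\pi(\xi\in R)$, then $\av{U(R)}\ge-\int(s+G(s))\,d\mathfrak m$.
\end{lemma}

\begin{proof}
The expectation equals $e^{\int(h-2)d\mathfrak m}\sum_{j<D}T^j/j!$, with $T=\int_{E\setminus R}d\mathfrak m/h$. By Markov's inequality for a Poisson variable with mean $\min(T,D/2)$, the sum is at least $\frac12e^{\min(T,D/2)}$. As $\int(h-2)\,d\mathfrak m+D/2\ge\mathfrak m(E)$, the first claim follows. The second comes from $h+(1-s)/h\ge2\sqrt{1-s}$ and \eqref{eq:G}.
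\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Here $L$ is a large parameter. In each example, $\ce=1/V$ lies between $e^{-L}/C$ and $Ce^{-L}$.

\emph{Part (i) for $d=1$.} Let $N$ and $N'$ be independent Poisson processes with rates $L$ and $e^{-L}$. With $D=\lceil6L\rceil$, take
\[
X=DN'-N,\qquad F=\ind{X_1\ge0}.
\]
Then $e^{-L}\le\ce\le2e^{-L}$. The event contains both $\{N_1=0,\,N_1'=0\}$ and $\{N_1<D,\,N_1'=1\}$.

Consider any full change. Let $Z'$ be its density for $N'$, and let $t$ be the new mean of $N'_1$. We have $\E[\ind{N_1'=0}/Z']\ge e^{t-2}\ge e^{-2}$ and, by the Cauchy--Schwarz inequality,
\[
\E[\ind{N_1'=1}/Z']\ge e^{t-2}e^{-2L}/t\ge e^{-2-2L}.
\]
Apply Lemma~\ref{lem:void} to $N$ on $E=[0,1]$, with $R=E$ with probability $3/4$ and $R=\emptyset$ otherwise. We get $\frac34U(E)+\frac14U(\emptyset)\ge-L$. So $U(E)\ge-3L/2$ or $U(\emptyset)\ge L/2$. In either case, $v\ge\frac12e^{-2-3L/2}$.

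\emph{Part (i) for $d\ge2$.} Let each $-X^i$ be a Poisson process with rate $L$, and let $F=\ind{\max_iX^i_1\ge0}$. Then $e^{-L}\le\ce\le Ie^{-L}$. Take $E=\{1,\dots,I\}\times(0,J]$ and let $R$ be a uniformly chosen cell, so that $s=1/d$. By Lemma~\ref{lem:void}, some cell satisfies
\[
U(R)\ge-L-Ld\,G(1/d)=-(1+\gamma_d)L .
\]
If $h$ does not depend on time, or if $J=1$, this cell can be taken in the first period. Then $F\ge\ind{N(R)=0}$, and $v\ge\frac12e^{-(1+\gamma_d)L}$.

\emph{Part (ii).} Let $E=\{1,\dots,I\}\times(0,J]\times(0,L]$, with Lebesgue measure on each component, and let $D=\lceil6dL\rceil$. A point $(i,t,z)$ of $N$ makes $X^i$ jump at time $t$ by $-D^{\min(J,\lfloor L/z\rfloor)}$. Let $R_{ik}=\{i\}\times(0,k]\times(0,L/k]$, which has mass $L$. Then
\[
\{N(R_{ik})=0,\ N(E)<D\}\subset\{X^i_k>-D^k\}\subset\{N(R_{ik})=0\}.
\]
Let $F$ be the indicator of the union of the events $\{X^i_k>-D^k\}$. We have $\ce\le de^{-L}$, and $\ce\ge e^{-L}/2$ by Lemma~\ref{lem:void} with $h=1$.

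Choose $R=R_{ik}$ with probability $1/(Ik\lambda_J)$. Then $\int s\,d\mathfrak m=L$. An intersection of sets $R_{ik}$ with the same $i$ has mass $L\min k/\max k$. Hence
\begin{align*}
\int s^2d\mathfrak m&=\frac L{I\lambda_J^2}\sum_{k,k'\le J}\frac1{\max(k,k')^2}\le\frac{2L}{I\lambda_J},\\
\int s^3d\mathfrak m&\le\frac{6L}{I^2\lambda_J^3}\sum_{k_1\le k_2\le k_3\le J}\frac1{k_2k_3^2}=\frac{6L}{(I\lambda_J)^2}.
\end{align*}
By \eqref{eq:G}, $\int G(s)\,d\mathfrak m\le\gamma L$. Lemma~\ref{lem:void} gives $v\ge\frac12e^{-(1+\gamma)L}$ for every full change.
\end{proof}

Let $\Gamma_{\rm red}(I,J)$ be the supremum of the $\gamma$ such that $\Vr/V^{1-\gamma}$ is bounded over all models and all payoffs satisfying \hyp. Define $\Gamma_{\rm full}(I,J)$ in the same way. Theorems~\ref{thm:red}, \ref{thm:full} and~\ref{thm:low} combine into the following statement.

\begin{cor}
We have $\Gamma_{\rm red}(I,J)=\gamma_{IJ}$ and $\Gamma_{\rm full}(I,1)=\gamma_I$. For fixed $I$ and $J\to\infty$,
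\[
\Gamma_{\rm red}(I,J)\sim\frac1{4IJ},\qquad \Gamma_{\rm full}(I,J)\sim\frac1{2I\log J}.
\]
\end{cor}

\section{Application to option pricing}\label{sec:apps}

\paragraph{Payoffs.} Consider an exponential Lévy model and a nonzero square integrable payoff. European calls and digital calls satisfy \hyp{} with $d=1$, and so do puts after replacing $X$ by $-X$. The square root law thus holds for them in the Merton, Kou, variance gamma and tempered stable models alike, uniformly in the strike, the maturity and the model parameters. Fixed strike Asian and lookback calls, and down-and-out calls, satisfy \hyp{} when they are monitored on a regular grid. Baskets with positive weights are covered when the log-prices are nonnegative combinations of independent Lévy factors, such as idiosyncratic and systemic jumps. Up-and-out calls are not monotone and are not covered.

\paragraph{Adaptive Monte Carlo.} Suppose that each $\nu_i$ is carried by finitely many points, and give one intensity to each jump size. Then $\ce^2\Vr$ is the minimum of the reduced problem of \citet{bll}. Under \hyp{} and the assumptions of their central limit theorem, Theorem~\ref{thm:red} bounds the limiting variance of their two stage estimator.

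\paragraph{The usual parametric families.} In practice one often only rescales the total intensity, or applies an Esscher transform. The guarantee is then lost.

\begin{prop}
Let $I=J=1$. There are compound Poisson models and indicator payoffs satisfying \hyp, with $V$ arbitrarily large, such that $v(a,h)\ge\E[F^2]/(3e^6)$ for every $a$ and every $h(x)=ce^{\theta x}$ with $c>0$ and $\theta\in\R$.
\end{prop}

\begin{proof}
Let $X$ be compound Poisson with $\nu=\delta_{1/D}+e^{-L}(\delta_1+\delta_D)$, and let $F=\ind{X_1\ge1}$. For $D\ge L$ large enough, $\E[F^2]=\ce\le3e^{-L}$. Let $t=\int h\,d\nu$. Then $h(1/D)\le t$ and $h(D)\le e^Lt$. Since $\log h$ is affine,
\[
h(1)=h(1/D)^{D/(D+1)}h(D)^{1/(D+1)}\le e\,t .
\]
The paths with a single jump, of size $1$, already give $v\ge e^{t-6}e^{-L}/h(1)\ge e^{-6-L}$.
\end{proof}

\section{Conclusion}

For nonnegative, nondecreasing and square integrable payoffs of finitely many independent Lévy factors on a regular grid, the best deterministic change of drift and jump intensity always gains a power of the relative second moment. We have found the worst case power exactly for the reduced approach, and to first order in the number of dates for the full approach. It is $1/2$ for one factor and one date. With $J$ dates it decays like $1/J$ in the reduced approach, and only like $1/\log J$ in the full one.

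These are worst case statements for large $V$. They do not conflict with the good behavior of the reduced approach in the experiments of \citet{bll}. Our changes of measure depend on the payoff only through an upper bound on $V$, but they come from a minimax argument, and we have not studied the cost of computing or simulating them. The exact value of $\Gamma_{\rm full}(I,J)$ for a given $J\ge2$ remains open.

\end{document}
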